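\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact reduction of networks of matrix integrate-and-fire neurons\\ with complex dynamic phenotypes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Exact neural mass models of heterogeneous spiking networks rest on neurons with one effective variable. Deterministic neurons whose voltage drives their own recovery variables have required approximations. We introduce deterministic neurons whose state is a Hermitian matrix. One entry is the voltage, and the others are private recovery variables that may diverge with it at a spike. For all-to-all conductance-based networks with Lorentzian background currents, we prove that the large-network limit obeys a closed finite system of differential equations. No separation of time scales is needed. Over a bounded range of currents, these neurons approximate any continuous nondecreasing $f$--$I$ curve with a threshold. They can also show subthreshold oscillations. A three-variable variant fires any prescribed periodic burst pattern on an attracting cycle, and its networks reduce to six equations plus one for the synapse. We also prove limits for any deterministic neuron whose uncoupled populations, started from a common state, keep exactly Lorentzian voltages for all Lorentzian distributions of currents. If its resting potential increases with the current, it cannot jump from rest to a firing cycle of finite period. On an attracting spiking cycle whose period varies with the current, its voltage is a sum of cotangents. For a quadratic neuron whose recovery current is negligible against the voltage at spikes, such a cycle cannot be a burst.
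\end{abstract}

\maketitle

\section{Introduction}

A large network of quadratic integrate-and-fire (QIF) neurons with Lorentzian background currents is described exactly by its firing rate and mean voltage \cite{OA,LBS,MPR}. This link between scales has a cost at the level of the cell. A QIF neuron has a square-root $f$--$I$ curve, returns to rest without oscillating, and cannot burst.

Guerreiro, di Volo and Gutkin \cite{GVG} sought such reductions for the richer phenotypes of the Izhikevich model \cite{Izh}, and above all for intrinsic bursting. They replaced the individual recovery variables by a common one, and they observed that the infinite reset required by the Lorentzian ansatz destroys the bursts of that model. Other treatments also use a common recovery variable \cite{Gast,Ferrara} or a moment closure \cite{CC}. The exact extensions to quadratic adaptation \cite{PCM} and to finite spikes \cite{Cestnik} keep the neuron effectively one-dimensional. Two questions therefore remain. Can a deterministic neuron with a closed loop between its voltage and its own recovery variables be reduced exactly? Which phenotypes does the Lorentzian ansatz allow?

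Here we answer the first question positively, with neurons governed by a matrix Riccati equation. We derive their mean-field equations from the finite network (Theorem~\ref{th:red}). We then show that their $f$--$I$ curves approximate any continuous nondecreasing curve with a threshold on a bounded range, and that they can oscillate below threshold (Theorem~\ref{th:pheno}).

For the second question, we consider neurons of any dimension whose voltage distribution is exactly Lorentzian at all times. Under mild conditions this property excludes bistability and an abrupt onset of firing (Theorem~\ref{th:stat}). It also fixes the form of the voltage on attracting cycles whose period depends on the current (Theorem~\ref{th:rigid}). Finally, we realize every waveform of that form, up to an affine change of voltage, in an exactly reducible three-variable neuron (Theorem~\ref{th:burst}). The Izhikevich model itself is not among the neurons that we reduce.

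\section{Population model of matrix neurons}

Fix an integer $d\ge1$, a complex $d\times d$ matrix $A$ and a Hermitian matrix $K$. Let $P=e_1e_1^*$ be the projection on the first coordinate. Neuron $j=1,\dots,N$ is described by a Hermitian matrix $W_j$ obeying
\begin{equation}
\dot W_j=W_j^2+A^*W_j+W_jA+K+(\eta_j+I+sE_r)P-\frac s2(PW_j+W_jP).
\label{eq:neuron}
\end{equation}
Here $\eta_j$ is a background current, $I(t)$ is a locally bounded measurable external current, and $E_r$ is the synaptic reversal potential. The conductance follows
\begin{equation}
\dot s=-\frac s\tau+\frac gN\sum_{j=1}^N\sum_f\delta(t-t_j^f),
\label{eq:syn}
\end{equation}
where $t_j^f$ are the spike times, $\tau>0$, $g\ge0$ and $s(0)\ge0$.

Dropping the index $j$, the membrane potential is $V=W_{11}$. It obeys the voltage equation used in \cite{GVG}, in dimensionless form:
\begin{equation}
\dot V=V^2-u+\eta+I+s(E_r-V).
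\label{eq:V}
\end{equation}
The recovery current is $u=-\sum_{k>1}|W_{1k}|^2-(A^*W+WA+K)_{11}$. The other entries of $W$ are the recovery variables. They are driven by $V$ and act back on it, and they do not receive $\eta+I$. All neurons have the same $A$ and $K$, and there is no noise. For $d=1$ we recover the QIF neuron.

\subsection{Spikes and reset}

Put $B=A-sP/2$ and $C=K+(\eta+I+sE_r)P$. Equation \eqref{eq:neuron} is solved by $W=RQ^{-1}$, where
\begin{equation}
\dot Q=-R-BQ,\qquad \dot R=CQ+B^*R,\qquad Q(0)=1,\quad R(0)=W(0).
\label{eq:lin}
\end{equation}
A \emph{spike} is a time $t_0$ at which $Q$ is singular, counted with multiplicity $\dim\ker Q(t_0)$. The reset consists of continuing \eqref{eq:lin}. We show in Appendix~\ref{ap:red} that spikes are isolated and that
\begin{equation}
W(t)=\frac{\Pi}{t_0-t}+O(1),
\label{eq:pole}
\end{equation}
where $\Pi$ is an orthogonal projection whose rank is the multiplicity. Thus $V$ rises to $+\infty$ and returns from $-\infty$ whenever $\Pi_{11}\neq0$.

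The unitary matrix $U=(R-iQ)(R+iQ)^{-1}$ passes continuously through spikes, like the phase of a theta neuron. A spike is multiple, or has $\Pi_{11}=0$, only if $U$ fixes a nonzero vector orthogonal to $e_1$. These states have codimension at least three, so under a prescribed input almost no trajectory meets them.

We assume throughout that no mode is hidden from the voltage:
\begin{quote}
(H) For all bounded inputs, a vector solution $(q,p)$ of the differential equations \eqref{eq:lin} whose component $q_1$ vanishes on a time interval is zero.
\end{quote}
Our examples are built from \emph{star neurons}. These have $A=-i\Omega$ with $\Omega=\diag(0,\Omega_2,\dots,\Omega_d)$ real, and
\[
K_{11}=-c,\qquad K_{kk}=-\gamma_k^2,\qquad K_{1k}=\overline{K_{k1}}=b_k\neq0\qquad(k\ge2).
\]
The other entries of $K$ vanish, $\gamma_k>0$, and the pairs $(\Omega_k,\gamma_k)$ are distinct. Star neurons satisfy (H). Indeed, $q_1\equiv0$ gives $p_1\equiv0$ and then $\sum_k b_kq_k\equiv0$. Each $q_k$ is a combination of $e^{(i\Omega_k\pm\gamma_k)t}$, and these exponents are all distinct, so $q=p=0$.

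\section{Mean-field reduction}

For a matrix $Z$ write $\re Z=(Z+Z^*)/2$ and $\im Z=(Z-Z^*)/2i$. Let $\xi_j$ be independent standard Cauchy variables, and set
\begin{equation}
\eta_j=\bar\eta+\Delta\xi_j,\qquad W_j(0)=\re Z_0+\xi_j\im Z_0,
\label{eq:init}
\end{equation}
with $\Delta>0$ and $\im Z_0\ge0$. When $\im Z_0=0$, all neurons start from the same state. The reduced model consists of one complex matrix $Z$, with $Z(0)=Z_0$, and the conductance:
\begin{subequations}
\label{eq:mf}
\begin{align}
\dot Z&=Z^2+A^*Z+ZA+K+(\bar\eta+i\Delta+I+sE_r)P-\frac s2(PZ+ZP),\label{eq:mfZ}\\
\dot s&=-\frac s\tau+g\,r,\qquad r=\frac1\pi\im\tr Z.\label{eq:mfs}
\end{align}
\end{subequations}

\begin{theorem}\label{th:red}
Assume (H).

(a) System \eqref{eq:mf} has a unique solution for all $t\ge0$. Let $n_j(t)$ be the number of spikes of neuron $j$ in $(0,t]$ in the network \eqref{eq:neuron}, \eqref{eq:syn}, \eqref{eq:init}. Almost surely, for every $t>0$,
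\[
\frac1N\sum_{j=1}^Nn_j(t)\longrightarrow\int_0^t r(t')\,dt'\qquad(N\to\infty).
\]
The network conductance converges to $s(t)$. The empirical distribution of the voltages converges weakly to the Lorentzian with center $\re Z_{11}(t)$ and half-width $\im Z_{11}(t)$.

(b) Let $I$ and $s\ge0$ be prescribed and bounded on $[0,\infty)$. There are $c_1,c_2>0$ such that any two solutions of \eqref{eq:mfZ} with $\im Z(0)\ge0$ differ by at most $c_1e^{-c_2t}$ for $t\ge1$. Under these inputs, an infinite population whose initial states have any distribution independent of $\eta$ fires at the rate $r(t)+O(e^{-c_2t})$.
\end{theorem}

The proof is in Appendix~\ref{ap:red}. There are $2d^2+1$ real equations. For $d=1$, the substitution $Z=v+i\pi r$ gives the conductance-based form of the equations of \cite{MPR}. For $d>1$, the firing rate involves the widths of all the diagonal variables.

\subsection{Multiple dynamic phenotypes}

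Consider an isolated neuron with $s=0$ and a constant current $J=\eta+I$. Its $f$--$I$ curve is $\nu(J)=\lim_{t\to\infty}n(t)/t$.

\begin{theorem}\label{th:pheno}
(a) From every initial state, a star neuron has
\begin{equation}
\nu(J)=\frac1{2\pi}\bigl|\{x\in\mathbb R:\Lambda(x)<J\}\bigr|,\qquad
\Lambda(x)=x^2+c-\sum_{k\ge2}\frac{|b_k|^2}{(x-\Omega_k)^2+\gamma_k^2}.
\label{eq:fI}
\end{equation}

(b) Let $f:\mathbb R\to[0,\infty)$ be continuous, nondecreasing, and zero for $J\le J_0$. For every $J_1>J_0$ and $\varepsilon>0$, some star neuron has $|\nu(J)-f(J)|\le\varepsilon$ for all $J\le J_1$.

(c) For any $a,b,\kappa>0$, some star neuron with $d=2$ has a stable rest state at which the linear response of $V$ to a current pulse is
\[
e^{-2at}\bigl[1+(b/\kappa)^2\sin^2\kappa t\bigr].
\]
\end{theorem}

The proof is in Appendix~\ref{ap:pheno}. By (b), a measured threshold-linear or sigmoidal curve can be matched over the recorded range by fitting a sum of Lorentzian bumps. The fitted parameters then enter \eqref{eq:mf} directly. The size $d$ depends on the curve and on the accuracy required.

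\subsection{Limitations of the Lorentzian ansatz}

We now leave the matrix family. Take any deterministic neuron, with any number of variables. Let $V(t;\eta,x)\in\mathbb R\cup\{\infty\}$ be its voltage under the constant current $\eta$ from the initial state $x$, and assume that this function is measurable. For a distribution of $x$ independent of $\eta$, exactness of the ansatz in the uncoupled population means the following.
\begin{quote}
(L) For every $t\ge0$ and every Lorentzian distribution of $\eta$, the distribution of $V(t;\eta,x)$ is Lorentzian, possibly degenerate to a point.
\end{quote}
By Theorem~\ref{th:red}, matrix neurons satisfy (L) from every common initial state. We call the weak limit of $T^{-1}\int_0^T\delta_{V(t;\eta,x)}\,dt$ on $\mathbb R\cup\{\infty\}$ the \emph{voltage histogram} $\rho_\eta$.

\begin{theorem}\label{th:stat}
Suppose that (L) holds from a common initial state and that $\rho_\eta$ exists for almost every $\eta$. Suppose also that, on some interval of currents, $V(t)$ tends to a finite resting potential $V_*(\eta)$ that is continuous and strictly increasing. Then, for almost every $\eta\in\mathbb R$, the histogram $\rho_\eta$ is a possibly degenerate Lorentzian determined by the function $V_*$ alone. If $\rho_\eta$ has limits from the left and from the right at some current, these limits coincide.
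\end{theorem}

The proof is in Appendix~\ref{ap:LA}. The last statement forbids a jump from rest to a firing cycle of finite period, which is the usual form of class 2 excitability. The first statement forbids bistability among initial states that satisfy the hypotheses with the same $V_*$. One such state cannot lead to rest while another leads to periodic firing over an interval of currents.

\subsubsection{The case of bursting neurons}

Write $z=(V-i)/(V+i)$. We say that the neuron has an \emph{attracting cycle} at $\eta_0$ if, for each $x$ in its basin,
\begin{equation}
z(t;\eta,x)-\Gamma\bigl(\omega(\eta)t+\varphi(\eta,x),\eta\bigr)\longrightarrow0\qquad(t\to\infty),
\label{eq:cycle}
\end{equation}
uniformly for $\eta$ near $\eta_0$. Here $\Gamma$ is continuous and $2\pi$-periodic in its first argument, $\omega>0$, and the asymptotic phase $\varphi$ is continuous in $\eta$. Hyperbolic stable cycles of smooth flows have this property. The spikes of the cycle are the times at which $V=\infty$.

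\begin{theorem}\label{th:rigid}
Consider an attracting cycle of period $T=2\pi/\omega(\eta_0)$, with $\omega'(\eta_0)\neq0$, on which $V$ rises to $+\infty$ at least once. Suppose that (L) holds for a distribution of initial states in its basin, and that one of the following is true:
\begin{enumerate}
\item[(i)] all neurons start from the same state;
\item[(ii)] the spikes of the cycle lie within less than half a period, and the average of $e^{i\varphi(\eta_0,x)}$ is not zero.
\end{enumerate}
Then the voltage on the cycle is a finite sum
\begin{equation}
V(t)=v_0-\sum_{k=1}^{\ell}a_k\cot\frac{\pi(t-t_k)}T,\qquad a_k>0.
\label{eq:cot}
\end{equation}
If moreover $\dot V=V^2-u+\eta_0$ with $u=o(|V|)$ at spikes, then $u$ is constant on the cycle and the spikes are equally spaced.
\end{theorem}

The proof is also in Appendix~\ref{ap:LA}. The last condition covers any number of bounded recovery currents. It also covers the logarithmically divergent current of the Izhikevich model with infinite peak. Under these hypotheses, the loss of bursting noticed in \cite{GVG} cannot be repaired by adding such currents.

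The condition $\omega'\neq0$ is needed. A QIF neuron paced by a fixed slow clock can burst \cite{EK}, and it satisfies (L) when all the clocks agree, as in \cite{SLB}.

Equation \eqref{eq:cot} leaves the spike times free, and we now realize every choice. Take the real star neuron with $d=2$, $A=0$ and
$W=\left(\begin{smallmatrix}X&h\\h&Y\end{smallmatrix}\right)$:
\begin{subequations}
\label{eq:burster}
\begin{align}
\dot X&=X^2+h^2-\gamma^2+\eta+I+s(E_r-X),\\
\dot h&=(X+Y-s/2)h+b,\\
\dot Y&=Y^2+h^2-\gamma^2,
\end{align}
\end{subequations}
where $b,\gamma>0$. Choose distinct levels $y_1,\dots,y_\ell$ with $|y_k|>\gamma$, and weights $w_k>0$ with sum one. The \emph{burster} has this state and the voltage
\begin{equation}
V=X-\sum_{k=1}^\ell\frac{w_kh^2}{Y-y_k}.
\label{eq:Vburst}
\end{equation}
It spikes when $Y$ crosses a level $y_k$. Every such crossing is upward, whatever the input, and sends $V$ through $+\infty$ if $h\ne0$. The voltage again obeys \eqref{eq:V}, with $u$ a function of the state alone. Appendix~\ref{ap:burst} verifies these facts and extends the definition to states where $W$ is infinite.

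\begin{theorem}\label{th:burst}
(a) Couple $N$ bursters through \eqref{eq:syn}. Take the data \eqref{eq:init}, with $Z_0$ complex symmetric and $(Z_0)_{22}\notin\{y_1,\dots,y_\ell\}$. The conclusions of Theorem~\ref{th:red}(a) hold for the reduced model consisting of \eqref{eq:burster} with complex $X,h,Y$ and $\eta=\bar\eta+i\Delta$, together with
\begin{equation}
\dot s=-\frac s\tau+gr,\qquad r=\frac1\pi\sum_{k=1}^\ell\im\left[X-\frac{h^2+y_k^2-\gamma^2}{Y-y_k}\right].
\label{eq:rburst}
\end{equation}
The center and half-width of the voltage distribution are the real and imaginary parts of \eqref{eq:Vburst}.

(b) For every constant current $J>\gamma^2-b^2/\gamma^2$, the isolated burster has a hyperbolic stable cycle with $\ell$ spikes per period.

(c) Prescribe $T$, distinct times $t_1,\dots,t_\ell$ modulo $T$, and $a_k>0$. The parameters can be chosen so that, at $J=0$, the voltage on this cycle is \eqref{eq:cot} up to an increasing affine change of $V$.
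\end{theorem}

Thus seven real equations describe a network of these bursters, whatever the number and timing of the spikes in a burst.

\section{Discussion}

We have obtained exact neural mass models for deterministic neurons whose private recovery variables form a closed loop with the voltage. Two facts make this possible. The matrix Riccati flow preserves the set $\im W\ge0$ when the current has positive imaginary part. In addition, the eigenvalues of $W$ always pass through infinity in the same direction, so that a trace counts the spikes.

The models have clear limits. Their recovery currents diverge at spikes and are not fitted ionic currents. Theorem~\ref{th:rigid} shows that, under its hypotheses, a recovery current that varies along the cycle must diverge in this way. In our burster, the spikes are paced by $Y$ and do not themselves end the burst. Their number is set by the levels $y_k$, so there is no spike adding. Theorems~\ref{th:stat} and \ref{th:rigid} concern property (L), and do not address approximate reductions or exact reductions of another kind.

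The closest exact results are the following. Pietras, Clusella and Montbri\'o \cite{PCM} allow a private adaptation variable, but it is driven by the input rather than by the voltage, and the $f$--$I$ curve remains a square root. Cestnik \cite{Cestnik} uses M\"obius changes of one variable to shape the spike; our burster uses matrix changes of a similar kind. Arrays of identical complex or matrix Riccati equations are partially integrable \cite{CM,Lohe}. Paz\'o and Cestnik \cite{PC} treat heterogeneous complex Riccati units that represent subpopulations, and they leave open the exactness of their six-dimensional model. For $d=1$, the loss of the initial condition is analyzed in \cite{PCP}. Berry and Trujillo \cite{BT} characterize the Lorentzian family given Riccati dynamics, whereas we start from the family and constrain the dynamics.

Our tools are classical. Averaging over Cauchy disorder by moving a parameter into the complex plane goes back to Lloyd \cite{Lloyd}. Letac \cite{Letac} described the functions that preserve Cauchy laws, and the first step of Appendix~\ref{ap:LA} is a version of his result. The linearization and oscillation theory of matrix Riccati equations are treated in \cite{Reid,Duis}, and their contraction property in \cite{Boug}. The rate formula is a finite-time counterpart of the relation between rotation numbers and Weyl functions \cite{JM,KS}. To our knowledge, the neurons, their reduction and the constraints on phenotypes are new.

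\appendix

\section{Derivation of the mean-field equations}
\label{ap:red}

In the first three steps, $I$ and $s\ge0$ are prescribed bounded measurable functions on a finite time interval. For a vector solution $(q,p)=(Qx,Rx)$ of \eqref{eq:lin}, with $\eta$ possibly complex, we have $(q^*p)\dot{}=-|p|^2+q^*Cq$. Hence
\begin{equation}
\frac d{dt}\im q^*p=\im\eta\;|q_1|^2.
\label{eq:green}
\end{equation}
For real $M$ we also have
\begin{equation}
|p+iMq|^2=|p|^2+M^2|q|^2+2M\im q^*p.
\label{eq:norm}
\end{equation}
For real $\eta$ and Hermitian $W(0)$, it follows that $Q^*R$ stays Hermitian, $R+iQ$ is invertible, and $U$ is unitary.

\subsection{Behavior at a spike}

Let $t_0$ be a spike. The polynomial $a\mapsto\det(R-aQ)(t_0)$ is nonzero at $a=-i$, so it is nonzero at some real $a$. Near $t_0$, the matrix $G=-Q(R-aQ)^{-1}$ is Hermitian and Lipschitz. By \eqref{eq:lin},
\[
\dot G=1-(B+a)G-G(B+a)^*+G\bigl[C+a(B+B^*)+a^2\bigr]G.
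\]
Let $\Pi$ be the orthogonal projection on $\ker G(t_0)$. Since $G\Pi=O(t-t_0)$, integration gives
\[
\Pi G\Pi=(t-t_0)\Pi+O\bigl((t-t_0)^2\bigr).
\]
The off-diagonal blocks of $G$ are $O(t-t_0)$, and the remaining block is invertible. The Schur complement on the range of $\Pi$ therefore has the same expansion. So $G$ is invertible for $t\ne t_0$ near $t_0$, and block inversion in $W=a-G^{-1}$ gives \eqref{eq:pole}.

Exactly $\operatorname{rank}\Pi$ eigenvalues of $W$ go to $+\infty$ and return from $-\infty$. The others correspond to the nonzero eigenvalues of $G(t_0)$ and are continuous across $t_0$.

\subsection{Counting spikes}

Let $\chi$ be smooth with finite limits at $\pm\infty$. Between spikes, the derivative of $\tr\chi(W)$ is $\tr[\chi'(W)\dot W]$. If neither $0$ nor $t$ is a spike, the previous step gives
\begin{equation}
\bigl[\chi(\infty)-\chi(-\infty)\bigr]n(t)+\bigl[\tr\chi(W)\bigr]_0^t=\int_0^t\tr\bigl[\chi'(W)\dot W\bigr]dt'.
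\label{eq:count}
\end{equation}

First put $L=\sqrt{1+|\eta|}$. Let $\chi$ increase from $0$ to $1$, with $\chi'$ supported in $[E_r,E_r+L]$ and $\chi'\le2/L$. If $v$ is a unit eigenvector of $W$ with eigenvalue $\lambda$, then
\[
v^*\dot Wv=\lambda^2+2\lambda\re v^*Av+v^*Kv+|v_1|^2\bigl[\eta+I+s(E_r-\lambda)\bigr].
\]
On the support of $\chi'$, the synaptic term is nonpositive and the rest is $O(L^2)$. Therefore
\begin{equation}
n(t)\le d+c_0\,t\sqrt{1+|\eta|},
\label{eq:bound}
\end{equation}
where $c_0$ does not depend on $\eta$, on $s$, or on the initial state. The bound extends to spike times $t$ because $n$ is nondecreasing.

Next take $\chi(\lambda)=\arctan(\lambda/M)$ with $M>0$, and define
\[
F_M(W)=iMW(W+iM)^{-1}=iMR(R+iMQ)^{-1}.
\]
For Hermitian $W$ we have $\im F_M(W)=MW^2(W^2+M^2)^{-1}$. So \eqref{eq:count} becomes
\begin{equation}
\pi n(t)+\Bigl[\tr\arctan\frac WM\Bigr]_0^t
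=\int_0^t\Bigl\{\im\tr F_M(W)+M\tr\bigl[\bigl((B+B^*)W+C\bigr)(W^2+M^2)^{-1}\bigr]\Bigr\}dt'.
\label{eq:arctan}
\end{equation}
The boundary term has modulus at most $d\pi$ and tends to zero as $M\to\infty$. The term containing $B$ has modulus at most $d\|B\|$ and tends to zero away from spikes. The term containing $C$ has modulus at most $d\|C\|/M$. Hence
\begin{equation}
\int_0^t\im\tr F_M(W)\,dt'\longrightarrow\pi n(t)\qquad(M\to\infty).
\label{eq:limit}
\end{equation}
The left side of \eqref{eq:limit} is $O(L)$, uniformly in $M$ and $\eta$. For $M\ge L$, this follows from the three estimates just given and from \eqref{eq:bound}. For $M\le L$, it follows from $0\le\im\tr F_M\le dM$.

\subsection{The firing rate and the voltage distribution}

Let $\xi$ in \eqref{eq:init} be complex. Then $Q$ and $R$ are entire in $\xi$, and \eqref{eq:green} gives
\[
\im q^*p(t)=\im\xi\left(x^*(\im Z_0)x+\Delta\int_0^t|q_1|^2dt'\right).
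\]
By (H), this is positive when $\im\xi>0$, $t>0$ and $x\ne0$. So $Q$ is invertible for $\im\xi>0$, and $\im(RQ^{-1})\ge0$. At $\xi=i$, the matrix $Z=RQ^{-1}$ solves \eqref{eq:mfZ} on the whole time interval. Since $\det Q(t;\cdot)$ is entire and not identically zero, a given $t$ is a spike only for a discrete set of real $\xi$.

Write $\langle\cdot\rangle$ for the Cauchy average over real $\xi$. By Poisson's formula, a bounded holomorphic function on the upper half-plane has average equal to its value at $i$. By \eqref{eq:norm}, $F_M$ is holomorphic with norm at most $M$ for $\im\xi\ge0$. Thus
\[
\langle F_M(W(t))\rangle=F_M(Z(t)).
\]
Take the imaginary part of the trace, integrate in time, and let $M\to\infty$. On the right, $F_M(Z)\to Z$ uniformly. On the left, \eqref{eq:limit} and dominated convergence apply, because $\langle L\rangle<\infty$. We obtain
\begin{equation}
\langle n(t)\rangle=\frac1\pi\int_0^t\im\tr Z\,dt'.
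\label{eq:rate}
\end{equation}

For $k\ge0$, the function $e^{ikV(t;\xi)}$ is also bounded and holomorphic for $\im\xi>0$. So $\langle e^{ikV}\rangle=e^{ikZ_{11}}$, which identifies the Lorentzian distribution of $V$.

\subsection{The network limit}

The finite network is constructed from one spike to the next. Spikes cannot accumulate, because \eqref{eq:bound} does not depend on $s$.

Almost surely, the empirical distribution of the $\xi_j$ converges weakly to the Cauchy law, and $N^{-1}\sum_j(1+|\xi_j|)^{3/4}$ stays bounded. Fix such a sequence and a finite time interval. Let $n^N=N^{-1}\sum_jn_j$, and let $s^N$ be the network conductance, so that
\begin{equation}
s^N(t)=s(0)-\frac1\tau\int_0^ts^N\,dt'+g\,n^N(t).
\label{eq:sN}
\end{equation}
By \eqref{eq:bound}, the functions $s^N$ and their total variations are uniformly bounded. By Helly's theorem, every subsequence has a further subsequence converging pointwise, and hence in $L^1$, to some $s\ge0$.

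The solution of \eqref{eq:lin} depends continuously on $(\xi,s)\in\mathbb R\times L^1$, uniformly in time. In \eqref{eq:arctan} with $M=1$, the three functions of $W$ in the integrand are continuous functions of $U$. Hence $n(t)$ and $V(t)$ are continuous at every $(\xi,s)$ for which neither $0$ nor $t$ is a spike. For the limiting $s$, this covers almost every $\xi$.

By the extended continuous mapping theorem, the empirical distributions of $n_j(t)$ and $V_j(t)$ converge to those of the previous step. The counts are uniformly integrable, since their moments of order $3/2$ are bounded by \eqref{eq:bound}. So $n^N(t)$ converges to \eqref{eq:rate}.

Passing to the limit in \eqref{eq:sN} shows that $(Z,s)$ solves \eqref{eq:mf}. That system is locally Lipschitz, so its solution is unique and the whole sequence converges. The time interval was arbitrary, which proves Theorem~\ref{th:red}(a).

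\subsection{Loss of the initial condition}

Put $\eta=\bar\eta+i\Delta$. Given $U_0$ with $\|U_0\|\le1$, start \eqref{eq:lin} at time $t$ with $R+iQ=1$ and $R-iQ=U_0$. Let $\Phi_t(U_0)$ be the value of $U$ at time $t+1$. By \eqref{eq:green}, \eqref{eq:norm} and (H), we have $|p-iq|<|p+iq|$ at that time for all $x\neq0$. So $\Phi_t$ is holomorphic and $\|\Phi_t(U_0)\|<1$.

The inputs on a unit interval lie in a weak-$*$ compact subset of $L^\infty$. On this set the solution of \eqref{eq:lin} depends continuously on the input, by the Arzel\`a--Ascoli theorem and uniqueness. Compactness gives $\|\Phi_t(U_0)\|\le\vartheta<1$ for all $t$ and $U_0$.

We use the Earle--Hamilton estimate \cite{EH}: a holomorphic map from the unit ball of a normed space into the ball of radius $\vartheta<1$ contracts the integrated Carath\'eodory metric by a factor less than one that depends only on $\vartheta$. This metric dominates the norm, and the smaller ball has finite diameter in it. Composing the maps $\Phi$ thus brings any two solutions together at a uniform exponential rate. The same holds for $Z=i(1+U)(1-U)^{-1}$, which is Lipschitz on $\|U\|\le\vartheta$.

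For an arbitrary initial distribution independent of $\eta$, condition on the initial state and apply \eqref{eq:rate} with $\im Z_0=0$. This proves Theorem~\ref{th:red}(b).

\section{Firing rates and subthreshold response of star neurons}
\label{ap:pheno}

\emph{Part (a).} The linear system is $(\partial_t-i\Omega)^2q+(K+JP)q=0$, with $p=-(\partial_t-i\Omega)q$. We use the Morse index theorem \cite{Duis}, viewing $\mathbb C^d$ as $\mathbb R^{2d}$. It states that $\sum_{0<t<T}\dim\ker Q(t)$ equals the maximal dimension of a subspace on which the form
\[
\int_0^T\Bigl(|\dot q-i\Omega q|^2-q^*(K+JP)q\Bigr)dt-q(0)^*W(0)q(0)
\]
is negative definite, among $H^1$ functions with $q(T)=0$.

Compare this with the integral alone on $T$-periodic functions. Both spaces contain $H^1_0$ with codimension $d$, and the two forms agree there. Their indices therefore differ by at most $d$.

Fourier series split the periodic form into the matrices $(x-\Omega)^2-K-JP$, with $x\in2\pi\mathbb Z/T$. The block with indices $k\ge2$ is positive definite, and its Schur complement is $\Lambda(x)-J$. So the periodic index is the number of $x\in2\pi\mathbb Z/T$ with $\Lambda(x)<J$. The set $\{\Lambda<J\}$ is a finite union of bounded intervals. Dividing by $T$ and letting $T\to\infty$ gives \eqref{eq:fI}.

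\emph{Part (b).} After adding a small multiple of $(J-J_0)_+$, we may assume that $f$ is strictly increasing on $[J_0,\infty)$. Let $f^{-1}$ be the inverse of this restriction, and put $x_1=\pi f(J_1+1)$. Choose $c$ so large that
\[
D(x)=x^2+c-f^{-1}(|x|/\pi)>0\qquad(|x|\le x_1).
\]
Extend $D$ to an even continuous function of compact support that is nonincreasing for $x\ge x_1$. Then $\Lambda_0=x^2+c-D$ satisfies $|\{\Lambda_0<J\}|=2\pi f(J)$ for all $J\le J_1+1$.

The convolution of $D$ with a Lorentzian of half-width $\gamma$ tends uniformly to $D$ as $\gamma\to0$. For fixed $\gamma$, its Riemann sums converge uniformly on $\mathbb R$. After zero terms are dropped, these sums have the form of the sum in \eqref{eq:fI}, with distinct $\Omega_k$. So for any $\delta\in(0,1)$, some star neuron has $\sup|\Lambda-\Lambda_0|<\delta$. Then
\[
f(J-\delta)\le\nu(J)\le f(J+\delta)\qquad(J\le J_1),
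\]
and uniform continuity of $f$ on $(-\infty,J_1+1]$ finishes the proof.

\emph{Part (c).} Take $\Omega_2=2\sqrt{\kappa^2+b^2}$ and
\[
W_*=\begin{pmatrix}-a&b\\b&-a\end{pmatrix},\qquad K=-W_*^2-i[\Omega,W_*].
\]
This is a star neuron, since $K_{22}=-(a^2+b^2)$ and $K_{12}=b(2a+i\Omega_2)$. It rests at $W_*$ when $J=0$.

Perturbations evolve as $\delta W(t)=e^{St}\delta W(0)e^{S^*t}$, with $S=W_*+i\Omega$. The matrix $S+a-i\Omega_2/2$ has square $-\kappa^2$. Hence the rest state is stable, and
\[
(e^{St})_{11}=e^{(-a+i\Omega_2/2)t}\Bigl(\cos\kappa t-\frac{i\Omega_2}{2\kappa}\sin\kappa t\Bigr).
\]
A current pulse gives $\delta W(0)=P$, so $\delta V=|(e^{St})_{11}|^2$. This is the stated response.

\section{Consequences of the Lorentzian ansatz}
\label{ap:LA}

Let $H^\infty$ denote the boundary values of bounded holomorphic functions on the upper half-plane. We use four standard facts \cite{Garnett}.
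\begin{itemize}
\item $H^\infty$ is weak-$*$ closed in $L^\infty(\mathbb R)$.
\item Two of its elements that agree on a set of positive measure are equal.
\item Its periodic elements have no negative harmonics.
\item A continuous function of modulus one on the circle with no negative harmonics is a finite Blaschke product.
\end{itemize}

Let $m_k(t,\eta)$ be the average of $z^k$ over initial states, and let $\tilde m_k(t,\zeta)$ be its Poisson integral in $\eta$. Then $\tilde m_k(t,\bar\eta+i\Delta)$ is the $k$th moment of $z$ in the population. Under (L), $\tilde m_k=\tilde m_1^k$ for $k\ge0$.

Both $\tilde m_1$ and its square are thus harmonic, which gives $\partial_\zeta\tilde m_1\,\partial_{\bar\zeta}\tilde m_1=0$. The factors are real analytic, so one of them vanishes identically. Taking boundary values, for each $t$ we have
\begin{equation}
m_k=m_1^k\ \text{ almost everywhere},\qquad m_1\in H^\infty\ \text{ or }\ \overline{m_1}\in H^\infty.
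\label{eq:hardy}
\end{equation}

\subsection{Proof of Theorem~\ref{th:stat}}

Here $m_1=z$. Put $z_*=(V_*-i)/(V_*+i)$ on the resting interval. We first show that $z(t,\cdot)\in H^\infty$ for all large $t$.

Otherwise $\bar z(t_j,\cdot)\in H^\infty$ along a sequence $t_j\to\infty$. A weak-$*$ limit point is then an element of $H^\infty$ of norm at most one that equals $\bar z_*$ on the interval. By reflection it extends analytically across the interval. Its argument increases there, because its modulus is less than one in the half-plane. But the argument of $\bar z_*$ decreases, which is a contradiction.

Averaging $z^k$ in time and using weak-$*$ closure, we find that $M_k(\eta)=\int z^k\,d\rho_\eta$ belongs to $H^\infty$ for $k\ge0$. On the resting interval, $M_k=z_*^k=M_1^k$. By uniqueness, $M_k=M_1^k$ almost everywhere, and $M_1$ is determined by $V_*$. These are the moments of a possibly degenerate Lorentzian.

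Suppose that $\rho_\eta$ has one-sided limits at $\eta_c$. As $\epsilon\downarrow0$, the functions $y\mapsto M_k(\eta_c+\epsilon y)$ converge weak-$*$ to a function that is constant on each half-line. This limit lies in $H^\infty$, so by uniqueness it is constant. The two limiting histograms have the same moments and therefore coincide.

\subsection{Proof of Theorem~\ref{th:rigid}}

Write $\Gamma(\theta)=\Gamma(\theta,\eta_0)$ and $\varphi=\varphi(\eta_0,x)$, and let $\mathbb E$ be the average over $x$. For real $y$ and integers $j\to\infty$, equation \eqref{eq:cycle} gives
\[
z\bigl(jT;\eta_0+y/(jT),x\bigr)\longrightarrow\Gamma\bigl(\omega'(\eta_0)y+\varphi\bigr).
\]
Pass to a subsequence on which the same alternative holds in \eqref{eq:hardy}. That alternative is preserved by increasing affine changes of $\eta$ and by bounded pointwise limits. Set $G_k(\theta)=\mathbb E\,\Gamma(\theta+\varphi)^k$. Since $\omega'(\eta_0)\neq0$, after replacing $\Gamma$ by $\bar\Gamma$ if necessary we obtain
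\[
G_k=G_1^k,\qquad G_1(\theta)\sim\sum_{j\ge0}\alpha_je^{ij\theta}.
\]
The $j$th Fourier coefficient of $G_k$ is that of $\Gamma^k$ multiplied by $\mathbb E e^{ij\varphi}$. We claim that none of these multipliers vanishes. This is clear in case (i).

In case (ii), suppose first that $\alpha_1=0$. Then no $G_k$ has harmonics $\pm1$. Since $\mathbb Ee^{i\varphi}\ne0$, the same is true of every $\Gamma^k$ and of its conjugate. By the Weierstrass theorem,
\[
\int_0^{2\pi}F(\Gamma(\theta))e^{-i\theta}d\theta=0
\]
for every continuous $F$ on the circle. Choose $F\ge0$ with $F(1)=1$ and with support close to $1$. Then $F\circ\Gamma$ is nonzero and is supported near the spikes, inside an open half-circle. Its integral against $e^{-i\theta}$ cannot vanish, so $\alpha_1\neq0$.

Now $\mathbb E\,(\Gamma(\theta+\varphi)-\alpha_0)^k=(G_1-\alpha_0)^k$ has $k$th coefficient $\alpha_1^k\neq0$. Hence $\mathbb Ee^{ik\varphi}\neq0$ for all $k\ge1$, and the claim follows by conjugation.

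So $\Gamma$ has no negative harmonics and is a finite Blaschke product. It is nonconstant, since $V$ rises to $+\infty$. The rational function $(1+\Gamma)/(1-\Gamma)$ has positive real part in the disc and is imaginary on the circle. Its Herglotz representation is therefore a finite sum, which on the circle reads
\[
i\,\frac{1+\Gamma(\theta)}{1-\Gamma(\theta)}=v_0-\sum_ka_k\cot\frac{\theta-\theta_k}2,\qquad a_k>0.
\]
The left side is $V$, or $-V$ if $\Gamma$ was conjugated. In the second case $V$ would approach every spike by falling to $-\infty$, which is excluded. This proves \eqref{eq:cot}.

By \eqref{eq:cot}, $u=V^2+\eta_0-\dot V$ extends to a periodic meromorphic function of complex $t$, with possible poles only at spikes. If $u=o(|V|)$ there, these singularities are removable. As $\im t\to\pm\infty$, $V$ has finite limits and $\dot V\to0$. So $u$ is bounded and entire, hence constant. Then $V$ solves a QIF equation with constant current, and its spikes are equally spaced.

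\section{Mean-field reduction of the bursting population}
\label{ap:burst}

\emph{Part (a).} Put $\sigma_k=\sqrt{y_k^2-\gamma^2}$. In the linear system for \eqref{eq:burster}, keep $q_1,p_1$ and set
\[
\tilde q_2=(p_2-y_kq_2)/\sigma_k,\qquad\tilde p_2=-\sigma_kq_2.
\]
From $\dot q_2=-p_2$ and $\dot p_2=bq_1-\gamma^2q_2$ we get
\[
\dot{\tilde q}_2=-\tilde p_2+\frac b{\sigma_k}q_1+y_k\tilde q_2,\qquad
\dot{\tilde p}_2=\sigma_k^2\tilde q_2-y_k\tilde p_2.
\]
The term $bq_2$ in $\dot p_1$ becomes $-b\tilde p_2/\sigma_k$. The new system is again \eqref{eq:lin}, with the same inputs and with
\[
A^{(k)}=-\begin{pmatrix}0&0\\b/\sigma_k&y_k\end{pmatrix},\qquad K^{(k)}=\diag(-\gamma^2,\sigma_k^2).
\]
It describes the matrix neuron
\begin{equation}
W^{(k)}=\begin{pmatrix}X&0\\0&0\end{pmatrix}-\frac1{Y-y_k}\begin{pmatrix}h^2&-\sigma_kh\\-\sigma_kh&\sigma_k^2\end{pmatrix},
\qquad\det Q^{(k)}=\frac{Y-y_k}{\sigma_k}\det Q.
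\label{eq:chart}
\end{equation}

The spikes of the burster are, by definition, those of $W^{(1)},\dots,W^{(\ell)}$. Where $W$ is finite they are the crossings $Y=y_k$, at which $\dot Y=\sigma_k^2+h^2>0$. Equation \eqref{eq:Vburst} says that $V=\sum_kw_kV_k$ with $V_k=W^{(k)}_{11}$. Each $V_k$ obeys \eqref{eq:V} with a recovery current $u_k$ that depends only on the state. Hence $V$ obeys \eqref{eq:V} with $u=V^2-\sum_kw_k(V_k^2-u_k)$.

The change of variables preserves $q_1$ and $\im q^*p$. It therefore preserves (H) and the positivity used in Appendix~\ref{ap:red}. The new initial data are entire in $\xi$. Because $(Z_0)_{22}\ne y_k$, the matrix $Q^{(k)}(0)$ is invertible for $\im\xi>0$ and for all but at most one real $\xi$. Appendix~\ref{ap:red} uses nothing else about the initial data.

Thus \eqref{eq:bound} and \eqref{eq:rate} hold for each $W^{(k)}$, and summing the traces in \eqref{eq:chart} gives \eqref{eq:rburst}. As a convex combination of the $V_k$, the voltage is holomorphic with nonnegative imaginary part for $\im\xi>0$. Its distribution is therefore the stated Lorentzian. The proof of the network limit applies to the sum of the $\ell$ spike counts.

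\emph{Part (b).} For $J>\gamma^2-b^2/\gamma^2$, the matrix $K+JP$ has negative determinant. Call its eigenvalues $\lambda^2$ and $-\mu^2$, with $\lambda,\mu>0$, and its real unit eigenvectors $e_+$ and $e_-$. Then
\[
W(t)=\lambda\tan(\lambda t)\,e_+e_+^{\mathsf T}-\mu\,e_-e_-^{\mathsf T}
\]
is a solution of period $\pi/\lambda$, with $Q=\diag(\cos\lambda t,e^{\mu t})$ in this basis.

The linearized flow is $\delta W(t)=Q^{-\mathsf T}\delta W(0)Q^{-1}$. This holds before the first pole by differentiation, and afterwards because both sides are meromorphic in $t$. The Floquet multipliers are $1$, $-e^{-\pi\mu/\lambda}$ and $e^{-2\pi\mu/\lambda}$. So the cycle is hyperbolic and stable.

Since $b\ne0$, the second component of $e_+$ is nonzero. Thus $Y$ increases from $-\infty$ to $+\infty$ in each period, and its simple pole cancels the zero of $\det Q$ in \eqref{eq:chart}. Each $W^{(k)}$ spikes exactly once per period.

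\emph{Part (c).} Put $\lambda=\pi/T$ and $b=\lambda^2+\gamma^2$. At $J=0$ we have $\mu^2=\lambda^2+2\gamma^2$, and the cycle is
\[
X=Y=\tfrac12(\lambda\tan\lambda t-\mu),\qquad h=\tfrac12(\lambda\tan\lambda t+\mu).
\]
Shift the prescribed times so that no $\tan\lambda t_k$ equals $\pm1$ or $\infty$, and define $y_k=Y(t_k)$. These levels are distinct. As $\gamma\to0$, both $y_k$ and $h(t_k)$ have nonzero limits. For small $\gamma$ we therefore have $|y_k|>\gamma$ and $h(t_k)\neq0$.

On the cycle, $V_k=X-h^2/(Y-y_k)$ is a M\"obius function of $\tan\lambda t$, because the quadratic terms in its numerator cancel. It tends to $+\infty$ as $t\uparrow t_k$. Hence
\[
V_k=\text{const}-\beta_k\cot\lambda(t-t_k),\qquad\beta_k>0.
\]
Choosing $w_k$ proportional to $a_k/\beta_k$ gives \eqref{eq:cot} up to an increasing affine change of $V$.

\end{document}
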